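# Random clique covers with bounded cliques: a classification up to edit distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A random clique cover builds a graph as a union of latent cliques, but very different clique distributions can produce almost the same graph. We determine when this happens. Take any two covers formed from a Poisson number of independent, possibly partially observed, cliques with at most $r$ edges each. We show that the smallest expected edit distance between the two labelled graphs is polynomially equivalent to an explicit weighted sum of differences between subgraph probabilities, once both are divided by the expected number of edges. The constants depend only on $r$, and no symmetry or density assumption is needed. The proof cuts each clique into canonical pieces and shows that these can be resampled independently. We also bound, from both sides, the parts of a clique that can be inferred when the clique distribution is known.

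## 1 INTRODUCTION

Latent variable models for networks are used both to generate realistic graphs and to explain observed ones. For either purpose, it matters which features of the latent structure leave a trace in the graph.

The random clique covers of Williamson and Tec (2019) raise this issue sharply. Their graph is the union of a Poisson number of cliques, which may be only partially observed. They argue that it differs from a model with the same edge probabilities and conditionally independent edges, and they read inferred cliques as communities. However, overlapping cliques also create accidental ones, and these can mask the cliques that generated the graph.

Existing comparisons with independent edges, and thresholds for reconstructing cliques, mostly concern uniformly placed cliques (Section 4). Models used in practice have unequal vertex weights, mixed clique sizes and missing edges. For these we would like to answer a more basic question: when do two clique distributions generate essentially the same graph?

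In this paper we answer it for arbitrary distributions on cliques with a bounded number of edges. Call two sequences of covers equivalent if their labelled graphs can be coupled to differ in a vanishing fraction of their edges. Theorem 1 shows that this holds exactly when the covers give nearly the same probabilities to the subgraphs of individual cliques, in an explicit weighted average. A comparison of local marginals therefore decides whether a global coupling exists. Nothing similar holds for general random graphs, since a distribution with $r$-wise independent edges can be supported on polynomially many graphs.

When expected edge multiplicities are bounded, we obtain an exact criterion for a cover to be equivalent to a graph with independent edges. We also show that two known covers that are far apart can be distinguished by a linear program, even after adversarial edits (Section 3.4). Section 3.5 treats inference of the cliques, and Section 5 applies the results to uniform and stable beta covers.

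## 2 RANDOM CLIQUE COVERS

Let $\Omega$ be a countable set of potential edges, and identify a graph with its edge set. Fix $r\ge1$. A *law* is a summable family $\lambda=(\lambda_S)$ of nonnegative rates, indexed by the sets $S\subseteq\Omega$ with $1\le|S|\le r$. Write $|\lambda|=\sum_S\lambda_S$.

Draw an independent $\mathrm{Poisson}(\lambda_S)$ number of copies of each $S$. We call these copies *cliques*, although they may be arbitrary edge sets. The graph $G_\lambda$ is their union, and $m_e$ is the number of cliques containing $e$.

In the model of Williamson and Tec there are $\mathrm{Poisson}(\tau)$ generating cliques. Given the vertex weights, $\lambda_S$ is $\tau$ times the probability that one of them contributes exactly the edges $S$. This includes partial observation. Their clique sizes are unbounded, and we truncate them in Section 5.2.

Throughout, $C$ and $\gamma$ are positive constants that depend only on $r$ and may change from line to line. A set of size at most $r$ has at most $r^r$ partitions.

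### 2.1 THE PRECISION OF A SUBGRAPH

For a finite nonempty $A\subseteq\Omega$, let $q(A)=\mathbf P(A\subseteq G_\lambda)$ and

$$
\Lambda(A)=\sum_{S\supseteq A}\lambda_S,\qquad
\rho(A)=\sum_{\mathcal P}\prod_{B\in\mathcal P}\Lambda(B),\qquad
\omega(A)=\frac{\Lambda(A)}{\rho(A)}. \tag{1}
$$

Here $\mathcal P$ ranges over the partitions of $A$. We set $\rho(\emptyset)=q(\emptyset)=1$, and $\omega(A)=0$ if $\Lambda(A)=0$. Sums over $A$ are over nonempty sets.

By the multivariate Mecke formula (Last and Penrose, 2017), the term for $\mathcal P$ is the expected number of ways to place its blocks in distinct cliques. Hence $\rho(A)=\mathbb E\prod_{e\in A}m_e\ge q(A)$. The *precision* $\omega(A)$ is the share of the occurrences of $A$ that come from a single clique.

For nonempty $B$, the definitions give

$$
\rho(A)\ge\rho(B)\rho(A\setminus B)\ \ (A\supseteq B),\qquad
\sum_{A\supseteq B}\Lambda(A)\le2^r\Lambda(B),\qquad
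\sum_A\Lambda(A)\le2^r|\lambda|. \tag{2}
$$

Combining the first two inequalities,

$$
\sum_{A\supseteq B}\omega(A)\rho(A\setminus B)\le2^r\omega(B). \tag{3}
$$

### 2.2 EDIT DISTANCE

Define

$$
d(\lambda,\lambda')=\inf\mathbb E\,|G_\lambda\triangle G_{\lambda'}|,
$$

where the infimum is over all couplings. This is a Wasserstein distance, so it obeys the triangle inequality. Superposing independent covers gives

$$
d(a+b,a'+b')\le d(a,a')+d(b,b'),\qquad d(a,a')\le r\sum_S|a_S-a'_S|. \tag{4}
$$

## 3 GRAPH PROPERTIES

Primes and bars denote quantities computed from laws $\lambda'$ and $\bar\lambda$.

**Theorem 1.** *Let $\lambda,\lambda'$ be any two laws on sets of at most $r$ edges, not both zero. Put $\bar\lambda=\lambda+\lambda'$ and*

$$
\Delta=\sum_A\bar\omega(A)\,|q(A)-q'(A)|,\qquad \mathcal E=\sum_e\min\{1,\bar\Lambda(e)\}.
$$

*Then*

$$
\frac1C\Big(\frac{\Delta}{\mathcal E}\Big)^{3}\le\frac{d(\lambda,\lambda')}{\mathcal E}\le C\Big(\frac{\Delta}{\mathcal E}\Big)^{\gamma}.
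$$

*In particular, along any sequence with $r$ fixed, $d(\lambda,\lambda')=o(\mathcal E)$ if and only if $\Delta=o(\mathcal E)$.*

The sum $\mathbb E|G_\lambda|+\mathbb E|G_{\lambda'}|$ lies between $\mathcal E/2$ and $2\mathcal E$. Errors are thus measured against the number of edges, even when cliques are far more numerous.

In Propositions 1–6 we fix an arbitrary reference law $\bar\lambda$ and a number $N\ge|\bar\lambda|$. A law $\lambda$ is *dominated* if $\Lambda(A)\le\bar\Lambda(A)$ for all $A$. It then satisfies $|\lambda|\le\sum_e\Lambda(e)\le rN$. For two dominated laws we define $\Delta$ by the formula above, and put

$$
\|\lambda-\lambda'\|=\sum_A\bar\omega(A)\,|\Lambda(A)-\Lambda'(A)|.
$$

This is a seminorm of $\lambda-\lambda'$, and it is at most $2^r\sum_S|\lambda_S-\lambda'_S|$.

### 3.1 FROM COUPLINGS TO SUBGRAPH PROBABILITIES

**Proposition 1.** *For dominated laws, $\Delta\le C\sqrt{N\,d(\lambda,\lambda')}$.*

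*Proof.* Write $G=G_\lambda$ and $X_e=\sum_{A:\,e\in A\subseteq G}\bar\omega(A)$. We first show that

$$
\mathbb E\sum_eX_e^2\le CN. \tag{5}
$$

The sum $\sum_eX_e^2$ is at most $r$ times the sum of $\bar\omega(A)\bar\omega(A')$ over intersecting sets $A,A'\subseteq G$ of size at most $r$. Given such a pair, assign each edge of $A$ to a clique containing it. This places the blocks of a partition of $A$ in distinct cliques, whose union $U$ has at most $r^2$ edges. The set $B=A'\cap U$ is nonempty, and the remaining cliques cover $A'\setminus B$.

Apply the Mecke formula to the chosen cliques. The expected number of placements of $A$ is $\rho(A)$, and the remaining cliques have the original distribution. By (3), the expected contribution of all $A'$ to one placement is at most

$$
\sum_{\emptyset\ne B\subseteq U}\ \sum_{A'\supseteq B}\bar\omega(A')\bar\rho(A'\setminus B)\le2^{r^2+r}.
$$

Since $\sum_A\bar\omega(A)\rho(A)\le2^rN$, this proves (5).

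Under any coupling of $G$ with $G'=G_{\lambda'}$, Cauchy–Schwarz now gives

$$
\sum_A\bar\omega(A)\,\mathbf P(A\subseteq G,\ A\not\subseteq G')
\le\mathbb E\sum_{e\in G\setminus G'}X_e
\le C\sqrt{N\,\mathbb E|G\triangle G'|}.
$$

Add the same bound with the graphs exchanged, and take the infimum over couplings. ∎

**Proposition 2.** *Suppose that $L\ge1$ and $\bar\Lambda(e)\le L$ for every $e$. For dominated laws, $\|\lambda-\lambda'\|\le \mathrm e^{CL}\Delta$.*

*Proof.* Fix $A$ with $\bar\Lambda(A)>0$. For $D\subseteq A$ let

$$
z(D)=\mathbf P(D\cap G_\lambda=\emptyset)=\exp\Big(-\sum_{S:\,S\cap D\ne\emptyset}\lambda_S\Big)\ge \mathrm e^{-rL}.
$$

Inclusion–exclusion gives $\Lambda(A)=\sum_{D\subseteq A}(-1)^{|D|}\log z(D)$ and $z(D)=\sum_{B\subseteq D}(-1)^{|B|}q(B)$. Let $z_t=tz+(1-t)z'$, the corresponding function for a mixture $G_t$ of the two graphs. Differentiating in $t$,

$$
\Lambda(A)-\Lambda'(A)=\sum_{\emptyset\ne B\subseteq A}\big(q(B)-q'(B)\big)\int_0^1\sum_{B\subseteq D\subseteq A}\frac{(-1)^{|D\setminus B|}}{z_t(D)}\,dt.
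$$

Fix $B$ and $t$. Define $g$ on the subsets of $A\setminus B$ by $1/z_t(B\cup H)=\sum_{J\subseteq H}g(J)$. By Möbius inversion, the integrand is $\pm g(A\setminus B)$.

For nonempty $F\subseteq A\setminus B$, take the alternating sum over $H\subseteq F$ of the identity $1=z_t(B\cup H)\sum_{J\subseteq H}g(J)$. This yields

$$
0=\sum_{J\subseteq F}(-1)^{|J|}g(J)\,\mathbf P\big(F\setminus J\subseteq G_t,\ (B\cup J)\cap G_t=\emptyset\big).
$$

The probability is at least $\mathrm e^{-rL}$ when $J=F$, and is always at most $\bar\rho(F\setminus J)$. Hence

$$
|g(F)|\le \mathrm e^{rL}\sum_{J\subsetneq F}|g(J)|\,\bar\rho(F\setminus J).
$$

Since $|g(\emptyset)|\le \mathrm e^{rL}$, induction and (2) give $|g(F)|\le \mathrm e^{CL}\bar\rho(F)$. Therefore

$$
|\Lambda(A)-\Lambda'(A)|\le \mathrm e^{CL}\sum_{\emptyset\ne B\subseteq A}|q(B)-q'(B)|\,\bar\rho(A\setminus B).
$$

Multiply by $\bar\omega(A)$, sum over $A$, and use (3). ∎

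### 3.2 CUTTING CLIQUES INTO INDEPENDENT PIECES

We construct couplings from bounds on the relative entropy $\mathrm{KL}$. The next statement is a Poisson version of the argument of Marton (1986).

**Proposition 3.** *Let $Y'$ be a countable vector of independent Poisson variables with finite total mean $a$. Let $Y$ be any random vector of nonnegative integers with the same index set. For $0<t\le1$, some coupling satisfies*

$$
\mathbb E\sum_x|Y_x-Y'_x|\le \mathrm{KL}(Y\,\|\,Y')/t+2ta.
$$

*Proof.* Let $X,X'$ be independent $\mathrm{Poisson}(b)$ variables, and let $f$ be 1-Lipschitz. By symmetrization,

$$
\mathbb E\,\mathrm e^{t(f(X)-\mathbb Ef(X))}\le\mathbb E\cosh\big(t(X-X')\big)=\mathrm e^{2b(\cosh t-1)}\le \mathrm e^{2bt^2}.
$$

The variational formula for relative entropy and Kantorovich duality give the claim in one dimension. In general, couple the coordinates one at a time, using the conditional distribution of each $Y_x$ given its predecessors. The chain rule for relative entropy completes the proof. ∎

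The following proposition is the main step. For a vector $y$, write $y^T=\prod_{x\in T}y_x$.

**Proposition 4.** *Let $\kappa$ be a law on subsets of size at most $r$ of a countable set. Put $K(J)=\sum_{T\supseteq J}\kappa_T$ and $\nu_x=K(\{x\})$, and let $Y_x$ count the sampled sets containing $x$. Suppose that $0<\delta\le1$ and*

$$
K(J)\le\delta\,\nu^J\qquad\text{whenever }|J|\ge2. \tag{6}
$$

*Then $Y$ can be coupled with independent variables $Y'_x\sim\mathrm{Poisson}(\nu_x)$ so that*

$$
\mathbb E\sum_x|Y_x-Y'_x|\le C\delta^{1/(4r)}|\kappa|.
$$

*Proof.* Ignore indices with $\nu_x=0$. Write $|\nu|=\sum_x\nu_x\le r|\kappa|$, and take any $s\ge r^r\delta^{1/r}$.

Give each sampled set $T_i$ an independent uniform time $u_i\in[0,1]$. Let $Y(u)$ be the count vector of the sets with time at most $u$, and let $\mathbb P$ be the distribution of this path. With respect to counting measure on the sets and Lebesgue measure on the ordered times, its density is $\mathrm e^{-|\kappa|}\prod_i\kappa_{T_i}$.

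Define a second path distribution $\mathbb Q$ by a random greedy algorithm. Start from $Y(1)=y$, where $y$ has independent $\mathrm{Poisson}(\nu_x)$ coordinates. As $u$ decreases from 1 to 0, subtract the indicator vector of $T$ at rate

$$
R_T(u)=\frac{\kappa_T\,Y(u)^T}{\nu^T(u+s)^{|T|}}.
$$

Put $R=\sum_TR_T$. The density of a path under $\mathbb Q$ is

$$
\mathrm e^{-|\nu|}\prod_x\frac{\nu_x^{y_x}}{y_x!}\ \prod_iR_{T_i}(u_i)\ \exp\Big(-\int_0^1R(u)\,du\Big).
$$

Under $\mathbb P$ the path ends at zero. On such a path $\prod_iY(u_i)^{T_i}=\prod_xy_x!$ and $\prod_i\nu^{T_i}=\prod_x\nu_x^{y_x}$. Consequently

$$
\log\frac{d\mathbb P}{d\mathbb Q}=|\nu|-|\kappa|+\sum_i|T_i|\log(u_i+s)+\int_0^1R(u)\,du. \tag{7}
$$

We take expectations under $\mathbb P$. By the moment formula following (1), and by (6),

$$
\mathbb E\,Y(u)^T=\sum_{\mathcal P}u^{|\mathcal P|}\prod_{J\in\mathcal P}K(J)\le\nu^T\big(u^{|T|}+r^r\delta\big)\le\nu^T(u+s)^{|T|}.
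$$

Thus $\mathbb ER(u)\le|\kappa|$. Since $\log(1+x)\le\sqrt x$, the sum in (7) has expectation

$$
|\nu|\int_0^1\big(\log u+\log(1+s/u)\big)\,du\le|\nu|\,(-1+2\sqrt s).
$$

The leading terms cancel, leaving

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le2\sqrt s\,|\nu|. \tag{8}
$$

By data processing, the same bound holds for $\mathrm{KL}(Y\,\|\,Y')$. Take $s=r^r\delta^{1/r}$ and apply Proposition 3 with $t=\delta^{1/(4r)}$. ∎

Condition (6) often fails for the edges of a cover. We now group the edges so that it holds for the groups.

For $t>0$ and $\bar\Lambda(S)>0$, let $\mathcal P_t(S)$ be the partition of $S$ that maximizes

$$
\prod_{B\in\mathcal P}\frac{\bar\Lambda(B)}{t}. \tag{9}
$$

Break ties by a fixed order in which partitions with fewer blocks come first. We call the blocks *pieces*. The *cut law* samples them independently:

$$
\lambda^{t}_A=\sum_{S:\,A\in\mathcal P_t(S)}\lambda_S.
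$$

**Proposition 5.** *If $\lambda$ is dominated and $M\ge1$, then $\lambda^M$ is dominated and*

$$
d(\lambda,\lambda^M)\le CM^{-1/(8r)}N.
$$

*Proof.* Cutting can only decrease $\Lambda$, so $\lambda^M$ is dominated. Merging $j\ge2$ pieces of $\mathcal P_M(S)$ cannot increase (9), so any such pieces satisfy

$$
\bar\Lambda(B_1\cup\dots\cup B_j)\le M^{-1}\prod_{i=1}^j\bar\Lambda(B_i). \tag{10}
$$

To deduce (6), we need each $B_i$ to occur as a piece at a rate not much below $\bar\Lambda(B_i)$. We arrange this by discarding some sets.

Let $\epsilon=M^{-1/(2r)}$ and start with the support of $\lambda$. In each round, compute the total rate $\nu_B$ of the remaining sets that have $B$ as a piece. Discard every set having a piece $B$ with $\nu_B<\epsilon\bar\Lambda(B)$. Each $B$ causes discards in at most one round, so the total rate discarded over all rounds is at most

$$
\epsilon\sum_B\bar\Lambda(B)\le2^r\epsilon N.
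$$

From now on, let $\nu_B$ refer to the sets that are never discarded. By dominated convergence, each of their pieces satisfies $\nu_B\ge\epsilon\bar\Lambda(B)$.

Regard these pieces as the elements of a new ground set, and put $\kappa_{\mathcal P_M(S)}=\lambda_S$ for every retained $S$. If $|J|\ge2$ and $K(J)>0$, then (10) gives

$$
K(J)\le\bar\Lambda\Big(\bigcup_{B\in J}B\Big)\le M^{-1}\epsilon^{-r}\nu^J=M^{-1/2}\nu^J.
$$

Proposition 4 applies with $\delta=M^{-1/2}$. Each piece has at most $r$ edges, so the retained cover is within distance $CM^{-1/(8r)}N$ of the cover with law $\nu$. By (4), restoring the discarded sets on one side and their pieces on the other costs at most $C\epsilon N$. ∎

### 3.3 FROM SUBGRAPH PROBABILITIES TO COUPLINGS

**Proposition 6.** *Suppose that $L\ge1$ and $\bar\Lambda(e)\le L$ for every $e$. If $\eta>0$ and two dominated laws satisfy $\|\lambda-\lambda'\|\le\eta N$, then $d(\lambda,\lambda')\le \mathrm e^{CL}\eta^\gamma N$.*

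*Proof.* We induct on a bound $j\le r$ for the sizes of the sets in both supports, allowing the constants to change at each step. The case $j=0$ is trivial. Since $d\le2rN$, we may assume $\eta\le1$.

Take $M=\eta^{-1/(2r)}$. Write $\lambda^M=a+b$ and $(\lambda')^M=a'+b'$, where $a,a'$ are supported on sets of size $j$ and $b,b'$ on smaller sets.

A set $S$ of size $j$ contributes to $a$ or $a'$ only if $\mathcal P_M(S)=\{S\}$. In that case $a_S=\Lambda(S)$ and $a'_S=\Lambda'(S)$. Maximality in (9) also gives $\bar\omega(S)\ge r^{-r}M^{-r}$. Hence

$$
\sum_S|a_S-a'_S|\le r^rM^r\,\|\lambda-\lambda'\|\le C\sqrt\eta\,N.
$$

Both $d(a,a')$ and $\|a-a'\|$ are therefore at most $C\sqrt\eta\,N$.

Proposition 5 gives $d(\lambda,\lambda^M)\le C\eta^\gamma N$. Propositions 1 and 2 convert this into $\|\lambda-\lambda^M\|\le \mathrm e^{CL}\eta^\gamma N$. The same holds for $\lambda'$, so

$$
\|b-b'\|\le\|\lambda^M-\lambda\|+\|\lambda-\lambda'\|+\|\lambda'-(\lambda')^M\|+\|a-a'\|\le \mathrm e^{CL}\eta^\gamma N.
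$$

The laws $b,b'$ are dominated, so the induction hypothesis bounds $d(b,b')$ in the required form. Finally, (4) gives

$$
d(\lambda,\lambda')\le d(\lambda,\lambda^M)+d(a,a')+d(b,b')+d((\lambda')^M,\lambda'). \qquad ∎
$$

*Proof of Theorem 1.* Write $d=d(\lambda,\lambda')\le2\mathcal E$. For $L\ge1$, let $\Omega_L=\{e:\bar\Lambda(e)\le L\}$. Intersect every clique with $\Omega_L$ and drop empty sets. This leaves $q(A)$, $q'(A)$ and $\bar\omega(A)$ unchanged for $A\subseteq\Omega_L$, and cannot increase the distance. The restricted reference law has mass at most $\sum_{e\in\Omega_L}\bar\Lambda(e)\le L\mathcal E$, so we may take $N=L\mathcal E$.

*Lower bound.* Suppose that $A$ contains an edge $e\notin\Omega_L$ and another edge $f$. Both $q(A)$ and $q'(A)$ are at most $\min\{\bar\rho(A\setminus\{e\}),\bar\rho(A\setminus\{e,f\})\}$. By (2),

$$
\bar\omega(A)|q(A)-q'(A)|\le\frac{\bar\Lambda(A)}{L\max\{1,\bar\Lambda(f)\}}.
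$$

Summing over $f$ and over $A\ni f$ gives

$$
\sum_{|A|\ge2,\ A\not\subseteq\Omega_L}\bar\omega(A)|q(A)-q'(A)|\le\frac{2^r\mathcal E}{L}. \tag{11}
$$

Single edges contribute at most $d$ to $\Delta$. Applying Proposition 1 to the restricted laws,

$$
\Delta\le d+C\sqrt{L\mathcal Ed}+2^r\mathcal E/L.
$$

Take $L=(2\mathcal E/d)^{1/3}$, or let $L\to\infty$ if $d=0$.

*Upper bound.* Let $\eta=\Delta/\mathcal E$. By Propositions 2 and 6, the restricted graphs are within distance $\mathrm e^{C_0L}\eta^{\gamma_0}\mathcal E$, where $C_0,\gamma_0$ depend only on $r$. Any coupling of them extends to the full graphs.

At most $\mathcal E$ edges lie outside $\Omega_L$. For each such $e$, one of $\Lambda(e),\Lambda'(e)$ exceeds $L/2$. The graphs therefore disagree at $e$ with probability at most $2\mathrm e^{-L/2}+|q(e)-q'(e)|$. Thus

$$
d/\mathcal E\le \mathrm e^{C_0L}\eta^{\gamma_0}+2\mathrm e^{-L/2}+\eta.
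$$

Take $L=\frac{\gamma_0}{2C_0}\log(1/\eta)$, or let $L\to\infty$ if $\eta=0$. If this value is below 1, then $\eta$ is bounded below and $d\le2\mathcal E$ suffices. ∎

### 3.4 INDEPENDENT EDGES AND ROBUST TESTS

We can now say exactly when cliques add something to a model with independent edges.

**Corollary 1.** *Consider a sequence of nonzero laws with $r$ fixed and $\sup_e\Lambda(e)$ bounded. The following are equivalent.*

1. *$\sum_{|A|\ge2}\omega(A)\Lambda(A)=o(|\lambda|)$.*
2. *$G_\lambda$ can be coupled with a graph $G'$ having independent edges so that $\mathbb E|G_\lambda\triangle G'|=o(|\lambda|)$.*
3. *The same holds for a graph $G'$ whose edges are independent given a discrete latent variable $W$ of entropy $o(|\lambda|)$.*

*Proof.* Let $\lambda'$ give rate $\Lambda(e)$ to each single edge $e$, and take $\bar\lambda=\lambda+\lambda'$. Then $\Lambda\le\bar\Lambda\le2\Lambda$, so $\|\lambda-\lambda'\|$ is within a constant factor of the sum in statement 1. By Propositions 1, 2 and 6, that statement is equivalent to $d(\lambda,\lambda')=o(|\lambda|)$. This implies statement 2, which implies statement 3.

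Assume statement 2. The edge probabilities of $G'$ and $G_{\lambda'}$ differ in total by at most $\mathbb E|G_\lambda\triangle G'|$. Both graphs have independent edges, so $d(\lambda,\lambda')\le2\,\mathbb E|G_\lambda\triangle G'|$. This gives statement 1.

Assume statement 3, and extend the coupling to include $W$ and the vector $Z$ of clique counts. The average relative entropy of $Z$ given $W$, with respect to its unconditional distribution, is $I(Z;W)\le H(W)$. Apply Proposition 3 with $t\to0$ slowly. The distribution of $G_\lambda$ given $W$ is then, on average, within distance $o(|\lambda|)$ of its unconditional distribution. It is also, on average, within $o(|\lambda|)$ of the distribution of $G'$ given $W$. Some value of $W$ therefore gives statement 2. ∎

If there are $n$ vertices and $n\log n=o(|\lambda|)$, then $W$ may contain a relabelling of the vertices and $O(\log n)$ latent bits per vertex.

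When $d=o(\mathcal E)$, an adversary with $o(\mathcal E)$ edits can use the coupling to defeat every test between two laws. When $d$ is of order $\mathcal E$, an explicit test succeeds.

**Corollary 2.** *For every $r$ and $\epsilon>0$ there is a $\delta>0$ with the following property. Suppose that two known laws satisfy $d(\lambda,\lambda')\ge\epsilon\mathcal E$. Then a linear program with $O(|G|^r)$ variables distinguishes them from one graph $G$, with error probability at most $1/(\delta\mathcal E)$, even after $\delta\mathcal E$ adversarial edits.*

*Proof.* Theorem 1 gives $\Delta\ge\epsilon_1\mathcal E$, where $\epsilon_1>0$ depends only on $r$ and $\epsilon$. Choose $L\geq1$ so that the bound in (11) is at most $\epsilon_1\mathcal E/2$.

Put $a_A=\bar\omega(A)$ if $q(A)>q'(A)$ and $A$ is a single edge or a subset of $\Omega_L$. Otherwise put $a_A=0$. After exchanging the laws if necessary,

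$$
\sum_Aa_A\big(q(A)-q'(A)\big)\ge\epsilon_1\mathcal E/4.
$$

For $\ell\ge1$, let $F(G)$ be the maximum of $\sum_{A\subseteq G}x_A$ subject to $0\le x_A\le a_A$ and $\sum_{A\ni e}x_A\le\ell$ for all $e$. One edit changes $F$ by at most $\ell$.

Define $X_e$ as in (5), for the cover restricted to $\Omega_L$. A feasible solution is to take $x_A=a_A$, except that $x_A=0$ when $A$ contains an edge with $X_e>\ell$. Hence

$$
0\le\mathbb E\Big[\sum_{A\subseteq G}a_A-F(G)\Big]\le\frac1\ell\,\mathbb E\sum_eX_e^2\le\frac{CL\mathcal E}{\ell}
$$

under either law. For a large constant $\ell$, the two means of $F$ differ by at least $\epsilon_1\mathcal E/8$.

The Poisson Poincaré inequality (Last and Penrose, 2017) gives

$$
\operatorname{Var}F(G_\lambda)\le\sum_S\lambda_S\,\mathbb E\big(F(G_\lambda\cup S)-F(G_\lambda)\big)^2\le r\ell^2\sum_e\Lambda(e)\mathrm e^{-\Lambda(e)}\le r\ell^2\mathcal E,
$$

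and likewise for $\lambda'$. Threshold $F$ midway between its means and apply Chebyshev's inequality, with $\delta$ small. ∎

### 3.5 INFERRING THE PIECES

The pieces also describe which edges can be attributed to a common clique. Take $\bar\lambda=\lambda$ and $N=|\lambda|$. For a list $\mathcal L$ of pairs of edges, let $w(\mathcal L)=\sum_{\{e,f\}\in\mathcal L}m_em_f$ be its length counted with multiplicity.

**Theorem 2.** *Let $\lambda$ be a known law on sets of at most $r$ edges, and let $M\ge1$.*

*(a) Using $O(|G_\lambda|^r)$ evaluations of $\Lambda$, one can compute from $G_\lambda$ a list that contains every pair inside a piece of $\mathcal P_{1/M}(S)$, for every clique $S$. In expectation, at most $CN/M$ listed pairs lie in no common clique.*

*(b) Let $\mathcal L$ be any list computed from the multiplicities $(m_e)$ and independent randomness. The expected number of cliques $S$ for which $\mathcal L$ contains a pair joining different pieces of $\mathcal P_M(S)$ is at most*

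$$
CM^{-1/(16r)}\big(N+\mathbb E\,w(\mathcal L)\big).
$$

*Proof.* (a) List all pairs inside the sets $A\subseteq G_\lambda$ with $|A|\le r$ and $\rho(A)-\Lambda(A)\le r^r\Lambda(A)/M$. Splitting a piece of $\mathcal P_{1/M}(S)$ cannot increase (9), so every such piece qualifies. The probability that $A$ occurs without lying in a single clique is at most $\rho(A)-\Lambda(A)$. Sum this bound using (2).

(b) Use the retained law $\kappa$ from Proposition 5, with $\delta=M^{-1/2}$. The discarded cliques contribute at most $CM^{-1/(2r)}N$. Condition on them and on the independent randomness, so that $\mathcal L$ is a function of the piece counts $Y$.

Let $\mathcal L'$ consist of the pairs of distinct pieces joined by a pair in $\mathcal L$. Then $\sum_{\{x,x'\}\in\mathcal L'}Y_xY_{x'}\le w(\mathcal L)$. Call $T$ *hit* if it contains a pair of $\mathcal L'$, and let $H$ count the sampled sets that are hit.

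In the proof of Proposition 4, take $s=r^r\delta^{1/(4r)}$ and double the rate of every hit set. This is a valid path distribution, because the hit sets are determined by the starting state. The log-likelihood ratio (7) changes by

$$
-H\log2+\int_0^1\sum_{T\text{ hit}}R_T(u)\,du.
$$

Its expectation remains nonnegative. Using (8), $Y(u)\le Y$ and $(u+s)^{-|T|}\le\delta^{-1/4}$, we obtain

$$
(\log2)\,\mathbb EH\le C\delta^{1/(8r)}N+\delta^{-1/4}\,\mathbb E\sum_{\{x,x'\}\in\mathcal L'}Y_xY_{x'}\xi_{xx'}, \tag{12}
$$

where $\xi_{xx'}=\sum_{T\supseteq\{x,x'\}}\kappa_TY^{T\setminus\{x,x'\}}/\nu^T$.

For $T,T'\supseteq\{x,x'\}$, the Mecke formula expands $\mathbb E[Y^TY^{T'\setminus\{x,x'\}}]$ as a sum over partitions of its at most $2r$ factors. A block with index set $I$ contributes $K(I)\le\nu^I$. Each term is therefore at most $\nu^T\nu^{T'}/\nu^J$ for some $J$ with $\{x,x'\}\subseteq J\subseteq T\cap T'$. It follows that

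$$
\mathbb E\sum_{\{x,x'\}}Y_xY_{x'}\xi_{xx'}^2\le C\sum_{|J|\ge2}\frac{K(J)^2}{\nu^J}\le C\delta N.
$$

By Cauchy–Schwarz, the last term of (12) is at most $C\delta^{1/4}(N+\mathbb Ew(\mathcal L))$. Averaging over the conditioning proves the claim. ∎

The two parts refer to the same pieces at most scales. Scale a fixed law by $\tau$. The partition $\mathcal P_t(S)$ then depends only on $\tau/t$. Its number of blocks is monotone in this ratio and determines the partition, so it changes at most $r-1$ times. Thus $\mathcal P_M(S)\ne\mathcal P_{1/M}(S)$ only for $\log\tau$ in a set of length at most $2r\log M$. By Markov's inequality, these partitions differ for more than a fraction $\epsilon$ of the total rate only on a set of length at most $2r\epsilon^{-1}\log M$.

## 4 RELATED WORK

Clique-based graph models were studied by Barber (2008), Bollobás et al. (2011) and Williamson and Tec (2019). Fill et al. (2000) and Brennan et al. (2020) compare homogeneous random intersection graphs with Erdős–Rényi graphs in total variation. Janson (2010) gives criteria for equivalence and contiguity of inhomogeneous graphs with independent edges. These notions are sensitive to fluctuations that a small fraction of edits can erase. We know of no earlier classification of general covers in edit distance. In spirit, Theorem 1 resembles the finitely determined property of Ornstein (1974).

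Young et al. (2021) infer clique covers by Bayesian methods. For uniform hypergraphs, Bresler et al. (2024, 2025) determine the thresholds for reconstruction from the projected graph. Gong et al. (2025) add noise, and Morgan and Guo (2026) give a recovery guarantee for several clique sizes. The comparison of true and accidental cliques in Theorem 2(a) follows their first-moment approach.

The closest work to Theorem 2 is that of Wang and Hu (2026), on planted matchings between several labelled views. They show that shared information sets the recovery threshold, and that the matchable groups of views are the info-clusters of Chan et al. (2016). The link between recovery and partitions of this kind is theirs, and (9) is a pointwise form of the principal partitions of Narayanan (1991). In Theorem 2, edges carry no view labels, each clique has its own partition, and the bounds are non-asymptotic.

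The random times in Proposition 4 adapt the entropy method of Radhakrishnan (1997) and Linial and Luria (2013). The linear program in Corollary 2 follows the Lipschitz truncation of subgraph counts by Kasiviswanathan et al. (2013).

## 5 EXAMPLES

Let $v(A)$ be the number of vertices spanned by $A$, and put $\theta_k=2k/(k+1)$. For $2\le v\le k$,

$$
v-\theta_k-(2-\theta_k)\binom v2=\frac{(v-2)(k-v)}{k+1}\ge0.
$$

Every nonempty $A\subseteq K_k$ therefore satisfies

$$
v(A)-\theta_k\ge(2-\theta_k)|A|, \tag{13}
$$

with equality for a single edge and for $K_k$ itself.

### 5.1 FULLY OBSERVED UNIFORM CLIQUES

**Corollary 3.** *Fix $k\ge3$. Take a $\mathrm{Poisson}(\tau)$ number of uniform $k$-cliques on $n\to\infty$ vertices, with $\tau=O(n^2)$. Their union is within distance $o(\tau)$ of an Erdős–Rényi graph if and only if $\tau/n^{\theta_k}\to\infty$.*

*Proof.* Put $x=\tau/n^{\theta_k}$ and $p=n^{\theta_k-2}$. For $v(A)\le k$ we have $\Lambda(A)\asymp\tau n^{-v(A)}$. By (13) this is $O(xp^{|A|})$, with matching lower bounds for single edges and for $K_k$.

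If $x\to\infty$, then $\omega(A)=O(1/x)$ whenever $|A|\ge2$. If $x$ is bounded along a subsequence, then $\omega(K_k)$ is bounded below along it. Apply Corollary 1, noting that the graph $G_{\lambda'}$ in its proof is Erdős–Rényi. ∎

The exponent is the partial recovery threshold of Bresler et al. (2025). Above it, the graph is a vanishing fraction of edits away from one generated without cliques.

### 5.2 PARTIALLY OBSERVED STABLE BETA CLIQUES

In the model of Williamson and Tec, the vertex weights $\mu_i$ form a Poisson process. Its intensity is $\alpha/\mu$ times the $\mathrm{Beta}(1-\sigma,c+\sigma)$ density. A generating clique includes vertex $i$ with probability $\mu_i$ and keeps each of its edges with probability $\pi$, all independently. We let $c\to\infty$, so that two given cliques rarely meet.

**Corollary 4.** *Fix $\alpha>0$, $\sigma\in[0,1)$, $\pi\in(0,1]$, $k\ge2$ and an irrational $\theta\in(0,2)$. Let $\tau=c^\theta$ and $M=\log c$, with $c\to\infty$. Let $\lambda$ be the law, given the weights, of the generating cliques with at most $k$ vertices. For all but $o(\tau)$ cliques $S$ in expectation, both $\mathcal P_M(S)$ and $\mathcal P_{1/M}(S)$ equal the unique minimizer of*

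$$
\sum_{B\in\mathcal P}\big(v(B)-\theta\big). \tag{14}
$$

*Proof.* The function $v$ is submodular, so the minimizers of (14) form a lattice under refinement (Narayanan, 1991). As $\theta$ is irrational, they all have the same number of blocks. The minimizer is therefore unique.

The sum $\sum_i\mu_i$ has mean $\alpha$ and variance $\mathbb E\sum_i\mu_i^2=\alpha(1-\sigma)/(1+c)$. Hence $\prod_i(1-\mu_i)\to \mathrm e^{-\alpha}$ in probability. For $v(A)\le k$, the ratio of $\Lambda(A)$ to $\tau\pi^{|A|}\prod_{i\in V(A)}\mu_i$ lies between this product and 1.

Marginally, a generating clique has $\mathrm{Poisson}(\alpha)$ vertices with independent $\mathrm{Beta}(1-\sigma,c+\sigma)$ weights. After multiplication by $c$, these weights converge in distribution to Gamma variables. For all nonempty subsets $A$ of a random clique, we thus have

$$
\log\Lambda(A)=(\theta-v(A))\log c+O_{\mathbf P}(1).
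$$

Since $\log M=o(\log c)$ and there are finitely many clique shapes, (9) and (14) select the same partition with probability tending to one. ∎

By Proposition 5 and (4), sampling the pieces given by (14) independently changes $o(\tau)$ edges in expectation. Letting $k\to\infty$ extends this conclusion to the untruncated model, whose clique sizes are Poisson.

When $\pi=1$, (13) shows that a clique on $j$ vertices stays whole if $j>\theta/(2-\theta)$, and otherwise dissolves into single edges.

When $\pi<1$, the answer depends on the shape of the observed clique. Lovász and Yemini (1982) show that a graph $S$ is generically rigid in the plane exactly when every partition of its edges satisfies $\sum_B(2v(B)-3)\ge2v(S)-3$. A partially observed clique therefore stays whole for all $\theta<3/2$ if and only if it is rigid in the plane.

## 6 DISCUSSION

For Poisson covers with bounded cliques, subgraph probabilities within single cliques determine the graph distribution up to a vanishing fraction of its edges. The way in which pieces are grouped into cliques has almost no effect at this scale. In a fitted cover, such groupings should be interpreted with caution.

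The results have three main limitations. First, the constants deteriorate rapidly with $r$, and we have not optimized the exponents. Second, errors are measured against all edges or all cliques. They do not control a vanishingly rare class of cliques, or vertex averages such as the local clustering coefficient when the mean degree diverges. Third, the testing and inference procedures use known laws. Extending the classification to growing cliques, and learning the pieces under an unknown law, remain open.
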